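# Completeness by Proof Search for Bilateralist Calculi over Monadic Non-deterministic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greati, Marcelino and Marcos showed that a discriminator for a two-dimensional partial non-deterministic matrix yields a sound, complete and analytic Hilbert-style calculus. We give a short, self-contained proof for the same calculus. It covers infinite statements and, given enough variables to write down the rules, infinite matrices. The cut property is not used: the proof of a valid statement is the tree grown by naive proof search. For finite analytic calculi with finitary rules and finitely many auxiliary formulas, the same tree gives their exponential, polynomial (for single-succedent rules) and coNP bounds.

**Keywords:** Bilateralism · Analytic calculi · Non-deterministic matrices · Proof search

## 1 Introduction

A bilateralist keeps two accounts, one of what is accepted and one of what is rejected. The two-dimensional consequence relations of [2] let these accounts vary independently, and interpret them in matrices with two sets of distinguished values. In [6], Greati, Marcelino and Marcos supplied a proof theory for such matrices, allowing both partiality and non-determinism. Their main theorem says that, when one-variable formulas tell the truth-values apart, four explicit groups of rules form a sound, complete and analytic calculus. They also bounded the cost of proof search in finite analytic calculi. The construction extends one-dimensional work in [14, 10, 4], and is developed and applied further in [5, 7].

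The simplest proof known to us is the one in [6]. It first applies *cut for sets* to derivability from a restricted stock of rule instances. This property, stated there without proof, turns a family of proofs indexed by pairs of partitions of the language into a single proof. A four-part lemma and an extension result from [1] then produce a countermodel. Proof search is treated afresh, with an induction for correctness and a recurrence for the running time.

We shorten this route in two ways. First, we regard statements, rules and descriptions of truth-values all as sets of signed formulas. Three of the four groups of rules can then be handled in a single step. Second, we begin with proof search. One elementary lemma about the search tree replaces the cut property, the characterization of derivability as a least consequence relation, and the correctness proof for the algorithm. Counting the nodes of that tree replaces the recurrence.

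The ingredients have precedents. Signs are customary in bilateralism [13], and the word "position" is borrowed from [11]. Reading truth-values off separators is the idea of [14, 4, 6], and we keep it. Expanding a branch by a violated clause is the method of SATCHMO [9] and of positive unit hyperresolution tableaux [3]. Our Lemma 1 is an infinitary form of the ground completeness of that method, and is akin to the adequacy of tree proofs in [14]; see also [12] on dispensing with cut and [8] on reducing analytic derivability to satisfiability. What we contribute is the shorter argument obtained by combining these ideas. No cited result is used in the proofs.

Section 2 fixes notation and proves the lemma on search trees. Section 3 proves the axiomatization theorem, and Section 4 derives the complexity bounds. Theorems 1–4 are numbered as in [6]. The appendix matches our definitions with the original ones, and makes explicit a condition on discriminators that is used tacitly there.

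## 2 Preliminaries

### 2.1 Languages

Let $L$ be the set of formulas over a propositional signature $\Sigma$ and an infinite set $P$ of variables. We write $\odot$ for an arbitrary $k$-ary connective, $k\ge 0$. Fix a variable $p$. If $B$ is a formula in the single variable $p$, then $B(A)$ is the result of substituting $A$ for $p$.

### 2.2 Two-dimensional statements

There are four *signs*. The *positive* ones are $\mathsf Y$ (accepted) and $\mathsf N$ (rejected), and their *opposites* are $\overline{\mathsf Y}$ (not accepted) and $\overline{\mathsf N}$ (not rejected). A *literal* $\ell=\alpha{:}A$ is a formula with a sign, and $\bar\ell$ is the same formula with the opposite sign. Substitutions, and the notation $B(A)$, extend to literals and sets of literals.

A *statement* is a set $s$ of literals. Sorting it by sign gives the four components of a B-statement of [6]. Its *antecedent* and *succedent* are
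$$s^+=\{\ell\text{ positive}\mid \ell\in s\},\qquad s^-=\{\ell\text{ positive}\mid\bar\ell\in s\}.$$
We write $\mathsf{sub}(s)$ for the set of subformulas of the formulas in $s$.

A *position* is a set containing exactly one literal from each pair of opposites. Thus the positions are the sets
$$S^*=S\cup\{\bar\ell\mid \ell\text{ positive},\ \ell\notin S\},$$
where $S$ is a set of positive literals. For every statement $r$,
$$r\subseteq S^*\quad\text{iff}\quad r^+\subseteq S\ \text{ and }\ r^-\cap S=\varnothing.\tag{1}$$

### 2.3 Two-dimensional matrices and discriminators

A (*partial non-deterministic, two-dimensional*) *matrix* $\mathfrak M$ consists of a set $V$ of values, subsets $V_{\mathsf Y},V_{\mathsf N}\subseteq V$, and a map $\odot_{\mathfrak M}:V^k\to\mathcal P(V)$ for each connective. Put $V_{\bar\alpha}=V\setminus V_\alpha$.

A *valuation* is a map $v:L\to V$ such that always
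$$v(\odot(A_1,\dots,A_k))\in\odot_{\mathfrak M}(v(A_1),\dots,v(A_k)).$$
The literals *true under* $v$ form the position $\Pi_v=\{\alpha{:}A\mid v(A)\in V_\alpha\}$. We call $v$ a *countermodel* for $s$ if $s\subseteq\Pi_v$, and call $s$ *valid* if it has no countermodel. For a substitution $\sigma$, the map $v\circ\sigma$ is again a valuation, and it makes $\ell$ true iff $v$ makes $\sigma(\ell)$ true. Hence substitution instances of valid statements are valid.

A non-empty set $W\subseteq V$ is *total* if $\odot_{\mathfrak M}(x_1,\dots,x_k)$ meets $W$ for every connective and all $x_1,\dots,x_k\in W$. The range of a valuation is plainly total. Let $\mathbb T$ be the collection of all subsets of total sets.

A *discriminator* is a family $D=(D_x)_{x\in V}$ of sets of literals in the single variable $p$ such that:

- every literal in $D_x$ is true under all valuations with $v(p)=x$;
- for each $y\ne x$, some literal in $D_x$ is false under all valuations with $v(p)=y$.

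A matrix is *monadic* if it has a discriminator. We write $\Theta$ for the set of formulas of the literals in $D$. Applying the two conditions to $v\circ\sigma$, where $\sigma(p)=A$, gives
$$D_x(A)\subseteq\Pi_v\quad\text{iff}\quad v(A)=x.\tag{2}$$

**Example 1.** Let $V=\{\mathbf f,\bot,\top,\mathbf t\}$, $V_{\mathsf Y}=\{\top,\mathbf t\}$ and $V_{\mathsf N}=\{\top,\mathbf f\}$. Whatever the connectives, a discriminator is given by
$$D_{\mathbf f}=\{\overline{\mathsf Y}{:}p,\mathsf N{:}p\},\quad D_\bot=\{\overline{\mathsf Y}{:}p,\overline{\mathsf N}{:}p\},\quad D_\top=\{\mathsf Y{:}p,\mathsf N{:}p\},\quad D_{\mathbf t}=\{\mathsf Y{:}p,\overline{\mathsf N}{:}p\}.$$

### 2.4 Calculi and search trees

A *calculus* $\mathcal C$ is a set of statements, called *schemas*. Their substitution instances are its *rule instances*.

Our trees are rooted and may be transfinite: the ancestors of each node are well-ordered, and every branch ends in a leaf. Given a set $R$ of rule instances, an *$R$-derivation* is a tree labelled with sets of positive literals, or with $\star$, as follows.

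- Each non-leaf node, with label $S$, is *expanded* by some $r\in R$ with $r^+\subseteq S$. It has one child labelled $S\cup\{\ell\}$ for each $\ell\in r^-$. If $r^-=\varnothing$, its only child is a leaf labelled $\star$.
- A node of limit height is labelled with the union of its ancestors' labels.

The derivation is an *$R$-proof of $s$* if its root label is a subset of $s^+$ and each leaf label is $\star$ or meets $s^-$. A proof *in* $\mathcal C$ may use all the rule instances of $\mathcal C$.

For a set $\Psi$ of auxiliary formulas, put
$$G_\Psi(s)=\mathsf{sub}(s)\cup\{\sigma(B)\mid B\in\Psi,\ \sigma:P\to\mathsf{sub}(s)\}.$$
Let $\mathcal C_\Psi[s]$ be the set of rule instances of $\mathcal C$ whose formulas all lie in $G_\Psi(s)$. A proof of $s$ is *$\Psi$-analytic* if its labels use only formulas in $G_\Psi(s)$, that is, if it is a $\mathcal C_\Psi[s]$-proof. The calculus is *$\Psi$-analytic* if every provable statement has such a proof.

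A *search tree* for $s$ over $R$ is grown level by level from a root labelled $s^+$:

> If a node's label $S$ is disjoint from $s^-$ and some $r\in R$ satisfies $r\subseteq S^*$, expand the node by any one such $r$. Cap each branch of limit length with a node labelled by the union of its labels.

By (1), each expansion is legitimate, and each child other than $\star$ gains a new literal. As there is only a set of literals, the construction stops, possibly at a transfinite stage. The result is an $R$-derivation.

**Lemma 1.** *For any search tree $t$ for $s$ over $R$, the following are equivalent:*

*(a) $t$ is a proof of $s$;*

*(b) $s$ has an $R$-proof;*

*(c) every position that includes $s$ includes a member of $R$.*

*Proof.* That (a) implies (b) is immediate.

Assume (b), and let $s\subseteq U^*$. Walk down the proof through nodes labelled with subsets of $U$, for as long as possible. The root qualifies, since $s^+\subseteq U$. Limit stages are no obstacle, since branches end in leaves and limit labels are unions. So the walk stops at a node with label $S\subseteq U$. This node is not a leaf, because $U$ is disjoint from $s^-$. The instance $r$ expanding it has $r^+\subseteq U$, and $r^-\cap U=\varnothing$ because the walk cannot continue. By (1), $r\subseteq U^*$, which proves (c).

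Assume (c). If a leaf of $t$ had a label $S\neq\star$ disjoint from $s^-$, then $s\subseteq S^*$ by (1). So $S^*$ would include a member of $R$, and the node would have been expanded. This proves (a). ∎

## 3 Axiomatizing Monadic Matrices

By (2), we may read $D_x(A)$ as "$A$ has value $x$". Each schema below then describes something impossible: a formula with no value, a value with the wrong sign, a breach of a truth-table, or values that cannot occur together.

**Definition 1** ([6]). Let $D$ be a discriminator for a matrix $\mathfrak M$. The calculus $\mathcal C^D$ has the following schemas.

| Group | Schema | Side condition |
|---|---|---|
| $(\exists)$ | $\{\bar\ell_x : x\in V\}$ | $\ell_x\in D_x$ for each $x\in V$ |
| $(\mathsf D)$ | $D_x\cup\{\alpha{:}p\}$ | $x\notin V_\alpha$ |
| $(\Sigma)$ | $\bigcup_{i=1}^k D_{x_i}(p_i)\cup D_y(\odot(p_1,\dots,p_k))$ | $y\notin\odot_{\mathfrak M}(x_1,\dots,x_k)$ |
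| $(\mathbb T)$ | $\bigcup_{x\in X}D_x(p_x)$ | $X\subseteq V$ and $X\notin\mathbb T$ |

The variables $p_i$ are distinct, and so are the variables $p_x$. As in [6], the last group presupposes that there are enough variables. This is automatic if $V$ is countable or total.

**Example 2.** Suppose that $\wedge_{\mathfrak M}(\top,\bot)=\varnothing$ in Example 1. Then $\{\top,\bot\}\notin\mathbb T$, and we get the schema $\{\mathsf Y{:}q,\mathsf N{:}q,\overline{\mathsf Y}{:}p,\overline{\mathsf N}{:}p\}$. It says that if $q$ is both accepted and rejected, then $p$ is accepted or rejected.

**Theorem 1.** *For $\mathfrak M$ and $D$ as in Definition 1, every statement provable in $\mathcal C^D$ is valid in $\mathfrak M$.*

*Proof.* Let $v$ be a valuation. A schema of $(\exists)$ contains $\bar\ell_{v(p)}$, which is false under $v$. If $\Pi_v$ included a schema of $(\mathsf D)$, $(\Sigma)$ or $(\mathbb T)$, then (2) would give, respectively,
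$$x=v(p)\in V_\alpha,\qquad y=v(\odot(p_1,\dots,p_k))\in\odot_{\mathfrak M}(x_1,\dots,x_k),\qquad X\subseteq v(L),$$
each contradicting the side condition. So all schemas, and hence all rule instances, are valid. Thus no $\Pi_v$ includes a rule instance, and by Lemma 1 none includes a provable statement. ∎

**Theorem 2.** *For $\mathfrak M$ and $D$ as in Definition 1, every statement valid in $\mathfrak M$ has a $\Theta$-analytic proof in $\mathcal C^D$. Hence $\mathcal C^D$ is complete and $\Theta$-analytic.*

*Proof.* Suppose that $s$ has no $\Theta$-analytic proof, and put $\Lambda=\mathsf{sub}(s)$ and $R=\mathcal C^D_\Theta[s]$. By Lemma 1, some position $\Pi\supseteq s$ includes no member of $R$.

For each $A\in\Lambda$, choose a value $f(A)$ with $D_{f(A)}(A)\subseteq\Pi$. There is one, for otherwise each $D_x$ would contain an $\ell_x$ with $\bar\ell_x(A)\in\Pi$, and these literals would form an instance of $(\exists)$ belonging to $R$.

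For each $x\in f(\Lambda)$, pick $A_x\in\Lambda$ with $f(A_x)=x$. For all $\alpha{:}A\in s$ and all $B=\odot(B_1,\dots,B_k)\in\Lambda$, the position $\Pi$ includes the sets
$$D_{f(A)}(A)\cup\{\alpha{:}A\},\qquad \bigcup_{i=1}^kD_{f(B_i)}(B_i)\cup D_{f(B)}(B),\qquad \bigcup_{x\in f(\Lambda)}D_x(A_x).$$
These have the shapes $(\mathsf D)$, $(\Sigma)$ and $(\mathbb T)$, and their formulas lie in $G_\Theta(s)$. None belongs to $R$, so the side conditions fail:
$$f(A)\in V_\alpha,\qquad f(B)\in\odot_{\mathfrak M}(f(B_1),\dots,f(B_k)),\qquad f(\Lambda)\in\mathbb T.$$

By the third fact, $f(\Lambda)$ lies in a total set $W$. Extend $f$ to $v:L\to W$ by recursion on the formulas outside $\Lambda$. Give a variable any value in $W$, and give $\odot(C_1,\dots,C_k)$ any value in $W\cap\odot_{\mathfrak M}(v(C_1),\dots,v(C_k))$. By the second fact $v$ is a valuation, and by the first it is a countermodel for $s$.

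So valid statements have $\Theta$-analytic proofs. By Theorem 1, provable statements do too. ∎

This finishes the proof of the axiomatization theorem. Lemma 1 also says which proof to take for a valid $s$: any search tree over $\mathcal C^D_\Theta[s]$ will do.

## 4 The Cost of Proof Search

Fix a calculus $\mathcal C$ that is *finite and finitary*, meaning a finite set of finite schemas, and a finite set $\Psi$ of formulas. The input is a finite statement $s$ of size $n$. Put $R=\mathcal C_\Psi[s]$ and $g=|G_\Psi(s)|$. Let $b\ge1$ bound the number of literals in the succedent of any schema.

**Algorithm 1.** Call $\mathrm{Search}(s^+)$, where $\mathrm{Search}(S)$ does the following.

1. If $S$ meets $s^-$, return a leaf labelled $S$.
2. Pick $r\in R$ with $r^+\subseteq S$ and $r^-\cap S=\varnothing$. If there is none, stop the whole search and report failure at $S$.
3. Return a node labelled $S$ with subtrees $\mathrm{Search}(S\cup\{\ell\})$ for $\ell\in r^-$, or with the single child $\star$ if $r^-=\varnothing$.

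This is Algorithm 1 of [6], up to bookkeeping. That version deletes $r$ from $R$ before recursing, which changes nothing, since $r^-$ meets every later label on the branch. It also tests returned subtrees for closure, which costs at most a further polynomial factor.

**Theorem 3.** *Let $\mathcal C$ be finite, finitary and $\Psi$-analytic, with $\Psi$ finite. Algorithm 1 returns a proof of $s$ if $s$ is provable, and reports failure otherwise, in time $b^{2g}n^{O(1)}$. This is exponential in general, and polynomial if every schema has at most one literal in its succedent. It is $2^{O(n)}$ if each member of $\Psi$ has at most one variable.*

*Proof.* The algorithm builds a search tree depth-first, and fails exactly when it finds a leaf that prevents the tree from being a proof. Correctness follows from Lemma 1 and analyticity.

If the members of $\Psi$ have at most $d$ variables, then $g\le n+|\Psi|n^d$, and each formula in $G_\Psi(s)$ has size $O(n)$. An instance in $R$ of a schema with $m$ literals is determined by an $m$-tuple of these formulas. So $R$ can be listed in polynomial time, by matching tuples against schemas, and each call takes polynomial time apart from its recursive calls.

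Each recursive call adds to $S$ one of the $2g$ positive literals over $G_\Psi(s)$. There are therefore at most $(2g+1)b^{2g}$ calls. The special cases are $b=1$ and $d\le1$. ∎

The exponent here counts signed formulas, whereas the one in [6] counts rule instances.

**Corollary 1.** *For a fixed finite monadic matrix over a finite signature, proof search on a finite statement $s$ of size $n$ yields, in time $2^{O(n)}$, either an analytic proof or the restriction of a countermodel to $\mathsf{sub}(s)$.*

*Proof.* Keep in each $D_x$ just one separating literal for each $y\neq x$. Then $\Theta$ is finite and $\mathcal C^D$ is finite and finitary, so Theorems 2 and 3 apply. If the search fails at $S$, read off $f$ from $\Pi=S^*$ as in the proof of Theorem 2. ∎

**Theorem 4.** *Under the hypotheses of Theorem 3, provability of finite statements in $\mathcal C$ is in* coNP.

*Proof.* By analyticity and Lemma 1, $s$ is unprovable iff some position includes $s$ but no member of $R$. Only the literals over $G_\Psi(s)$ matter. So it suffices to guess $2g$ bits and check the condition in polynomial time. ∎

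## 5 Conclusion

Soundness, completeness, analyticity and the complexity bounds of [6] all follow from one observation: a search that cannot continue has reached a position that includes no available rule instance. For the calculus of a discriminator, such a position describes a countermodel.

Cut for sets, which is an input to the original argument, now comes out as a by-product. If every position including $s$ has an $R$-proof, then by Lemma 1 each of them includes a member of $R$, and so $s$ has an $R$-proof.

Nothing above depends on there being exactly two pairs of signs. With $m$ sets of distinguished values the proofs are unchanged, except that $2g$ becomes $mg$. They may therefore serve for the multidimensional notions of consequence proposed as future work in [6].

## A Correspondence with the original definitions

This appendix is not needed for the proofs. It is for readers comparing them with [6].

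**Schemas.** In [6], a discriminator assigns to each value $x$ four sets $\mathcal D^x_\alpha$ of formulas. Our $D_x$ is $\{\alpha{:}B\mid B\in\mathcal D^x_\alpha\}$, with $\alpha$ ranging over the four signs. Sorting the literals of $(\mathsf D)$, $(\Sigma)$ and $(\mathbb T)$ by sign gives the original schemas.

The original $(\exists)$ first chooses a subset of $V$ and then chooses separators. That subset is the set of values $x$ for which $\ell_x$ is not positive. If a value may also contribute a separator in both dimensions at once, the additional schemas are supersets of ours. They are therefore valid, and adding them affects neither proof.

**Discriminators.** Our second condition requires a separator for $x$ and $y$ to be listed under a sign that witnesses the separation. The definition in [6] does not spell this out, but the proof of its Lemma 1 uses it. Separators can always be listed in this way, so the monadic matrices are the same.

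Without the requirement, both soundness and analyticity can fail. Take $V=V_{\mathsf N}=\{0,1\}$, $V_{\mathsf Y}=\{1\}$, and a single constant $c$ with $c_{\mathfrak M}=\{1\}$. The formula $p$ separates the two values, but suppose it is listed as $D_0=D_1=\{\mathsf N{:}p\}$. Then $(\exists)$ gives $\{\overline{\mathsf N}{:}p\}$ and $(\Sigma)$ gives $\{\mathsf N{:}c\}$, which together prove the empty statement. That statement is invalid, and it has no analytic proof because no schema is empty.

**Derivations.** A set of positive literals encodes the pair of sets of formulas that labels a node in [6]. That paper admits infinite branches but leaves the labels at limit heights unspecified; we take unions. Such nodes never occur in a search tree over $\mathcal C_\Psi[s]$ when $s$ and $\Psi$ are finite.

**Succedents.** A formula occurring in both components of a succedent counts twice, since it produces two children. This agrees with the remark in [6] that single-succedent rules generate linear trees.
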